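# THE PRICE OF SUBTREE PERMUTATION INVARIANCE: WORST-CASE AND DATA-DEPENDENT EMBEDDINGS OF SCENARIO TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned solvers for multistage stochastic programming (MSP) encode a scenario tree as a vector that does not depend on the order of sibling subtrees. Such encoders can be injective, but a stable readout also needs distant trees to have distant embeddings. We prove that no architecture achieves this at long horizons. For binary trees with $T$ stages, $N=2^{T-1}$ scenarios and 0/1 features, every embedding of the order-one nested distance into any $w$-dimensional normed space has distortion $\Omega(N^{1/7}/\log 2w)$. Bounded distortion therefore requires width doubly exponential in $T$. For the order-two distance, the optimal Euclidean distortion is $2^{\Theta(T)}$, even with unlimited width. With polynomial branching, the collapsed trees can have opposite optimal first-stage decisions in a convex program that depends on the encoder. We then show that adapting to data removes the exponential loss for the order-one distance. Given any finitely supported distribution on trees with at most $N$ scenarios, we construct an encoder into $L_1$ that is Lipschitz everywhere and has distortion $O(T^2\log^3(2N/\varepsilon))$ on all but an $\varepsilon$ fraction of pairs. This yields near-neighbor search among scenario trees with approximation $O(T^2\log^3 2N)$ and query time sublinear in the number of stored trees.

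## 1 INTRODUCTION

Multistage stochastic programming describes uncertainty by a scenario tree, which records both what may happen and when it becomes known. The standard metric on such trees is the nested distance (Pflug, 2010; Pflug & Pichler, 2012). It controls the optimal values of Lipschitz programs and guides the construction and reduction of trees (Mimouni et al., 2024; Pflug & Pichler, 2026).

MSP-GNN (Anonymous, 2026) predicts the first-stage decision from an embedding that is invariant under recursive permutations of child subtrees. Its universal approximation argument chooses an encoder that separates all inequivalent trees, observes that the inverse is continuous, and fits a readout. The encoder in this argument does not depend on the program, so one representation could in principle serve every task. Whether it can do so stably depends on how well it separates trees. Flattening an ordered tree preserves all distances exactly. It has remained unclear how much of this geometry must be lost when the symmetry is imposed.

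In this paper, we show that the loss is exponential in the horizon in the worst case and, for the order-one distance, polynomial in $T$ and $\log N$ on most pairs. Our contributions are the following.

▷ In Section 4, we prove that every Lipschitz invariant encoder of binary trees contracts some distance by a factor exponential in $T$, up to a logarithm of the width (Theorem 1). The bound holds for every norm and every architecture. With polynomial branching, it forces exponentially steep readouts on any encoder shared across convex programs, up to the same logarithm (Corollary 1). We also prove a lower bound for randomized finite-precision summaries that needs no continuity (Theorem 2).

▷ In Section 5, we construct a data-dependent encoder for the order-one distance. It is Lipschitz on all trees and has distortion polynomial in $T$ and $\log N$ on most pairs, for arbitrary tree shapes, probabilities and feature dimension (Theorem 3). We use it to retrieve nearby solved instances in sublinear time (Theorem 4).

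To our knowledge, these are the first architecture-independent distortion lower bounds for the nested distance that are exponential in the horizon, and the first sublinear near-neighbor method for it with approximation polynomial in $T$ and $\log N$.

## 2 Related work

### 2.1 Embeddings of Multisets, Graphs and Trees

Earlier work falls into three groups. Table 1 summarizes the closest bounds.

Table 1: One level of matching compared with nested matching, for $N$ scenarios.

| Question | Multisets (known) | Scenario trees (this work) |
|---|---|---|
| Worst-case $L_1$ distortion | $\Omega(\log N)$; $O(\log N\log d)$ on $\{0,1\}^d$ | $\Omega(N^{1/7})$, already for $d=1$ |
| Near-neighbor approximation | $\tilde O(\log N)$ | $O(T^2\log^3 2N)$ |

**Stable invariant networks.** Quotients of Euclidean space by finite isometry groups admit bi-Lipschitz Euclidean embeddings (Eriksson-Bique, 2018; Cahill et al., 2024). For graph networks, stability is often measured in the tree mover's distance (Chuang & Jegelka, 2022). Its rooted-tree component is a nested distance on complete trees. Davidson & Dym (2025) show that separation deteriorates with depth for particular aggregators, and Sverdlov et al. (2024) construct a bi-Lipschitz network. Theorem 1 limits every such construction on rooted trees.

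**One level of optimal transport.** Khot & Naor (2006) use quotients of the cube by linear codes to obtain the lower bound for multisets in Table 1. The upper bound is due to Andoni et al. (2008), and the near-neighbor bound to Jayaram et al. (2024). The latter work treats dense and sparse regions of the data separately, an idea we also use. Applying a one-level embedding at every stage multiplies the losses. Theorem 1 shows that a multiplicative loss is unavoidable in the worst case, and Theorem 3 avoids it on most pairs.

**Algebraic constructions on trees.** Our lower bound builds on the Fourier method of Khot & Naor (2006). The hidden polynomials resemble the secret-sharing channel of Mossel & Peres (2003). Koehler & Mossel (2022) prove related low-degree lower bounds for reconstruction on trees. Lemma 1(iii) is a sum-check argument (Lund et al., 1992), and Lemma 2 is the distance calculation for concatenated polynomial codes (Aharonov & Ben-Or, 2008). The new step is to realize such a concatenated quotient by subtree permutations of a tree of polynomial size.

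## 3 Problem Setting

### 3.1 Scenario Trees and the Nested Distance

A $T$-stage scenario tree has all its leaves at depth $T-1$. Each node $n$ carries a feature $\xi_n\in\mathbb R^d$ and a probability $\pi_n>0$. A subtree of height zero is a feature vector. A subtree of height $h\ge1$ is a pair $(\xi,P)$, where $P$ is the conditional distribution of its child subtrees. For $1\le p<\infty$, the nested distance is the $\ell_p$ distance at height zero, and otherwise

$$\mathrm{ND}_p\big((\xi,P),(\xi',P')\big)^p=\|\xi-\xi'\|_p^p+\min\ \mathbb E\,\mathrm{ND}_p(z,z')^p. \tag{1}$$

The minimum is over couplings of $z\sim P$ and $z'\sim P'$.

Suppose that the features enter a program only through stage costs that are $\lambda$-Lipschitz in $\ell_1$. By backward induction, the optimal cost for each fixed first-stage decision is then $\lambda$-Lipschitz in $\mathrm{ND}_1$. An optimal first-stage decision for $H$ thus has regret at most $2\lambda\,\mathrm{ND}_1(G,H)$ on $G$.

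We also use the *tracking cost*, which is $\|\xi-\xi'\|_1$ at height zero and otherwise

$$\mathrm{TC}\big((\xi,P),(\xi',P')\big)=\|\xi-\xi'\|_1+\mathbb E_{z\sim P}\min_{z'\in\operatorname{supp}P'}\mathrm{TC}(z,z'). \tag{2}$$

Thus $\mathrm{TC}(G,H)$ is the least expected mismatch of a tracker who walks down $H$ while observing a random walk down $G$. Clearly $\mathrm{TC}\le\mathrm{ND}_1$.

### 3.2 Invariant Encoders

Let $\mathcal G(T,b,d)$ be the set of ordered, complete, equiprobable $b$-ary trees with $T$ stages and features in $\{0,1\}^d$. Their *flat distance* is

$$\|G-H\|_p=\Big(\sum_n\pi_n\|\xi^G_n-\xi^H_n\|_p^p\Big)^{1/p}.$$

By Birkhoff's theorem, $\mathrm{ND}_p(G,H)$ is the minimum of $\|\sigma(G)-H\|_p$ over recursive subtree permutations $\sigma$. Hence an encoder $F$ is invariant and 1-Lipschitz in the flat distance exactly when it is 1-Lipschitz in $\mathrm{ND}_p$. Once its Lipschitz constant is normalized to one, its *distortion* is the supremum of $\mathrm{ND}_p(G,H)/\|F(G)-F(H)\|$ over inequivalent pairs. Since the features are binary, $\mathrm{ND}_p^p=\mathrm{ND}_1$ on $\mathcal G(T,b,d)$.

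## 4 Worst-Case Limits of Invariant Encoders

We construct many pairs of distant trees (Lemma 1) and show that an invariant map can distinguish them only through Fourier terms of exponentially high degree (Lemma 2). A Lipschitz map has little mass on such terms, which gives Theorem 1.

### 4.1 Masked Scenario Trees

Fix a field $\mathbb F$ with $q=2^m$ elements and integers $1\le r<q$ and $k\ge0$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ of degree less than $r$. Put $u_j(i_1,\dots,i_j)=(i_1\cdots i_j)^r$, with $u_0=1$, and write $u=u_k$.

An array $a:\mathbb F^k\to\mathbb F$ defines a random process. In round $j=1,\dots,k$, nature draws $\varphi_j\in\mathcal P$ and then $i_j\in\mathbb F$, uniformly and independently. The features display each $i_j$ and the final symbol

$$a(i_1,\dots,i_k)+\sum_{j=1}^k\varphi_j(i_j)\,u_{k-j}(i_{j+1},\dots,i_k). \tag{3}$$

The polynomials determine the branch taken but are not displayed. Using bases over $\mathbb F_2$, we realize this process as a tree $\tau(a)$ in either of two ways. All unspecified features are zero.

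**Binary realization.** Each $\varphi_j$ is drawn bit by bit over $rm$ stages. Each $i_j$ is drawn and displayed bit by bit over $m$ stages. In $m$ further stages, both children display the next bit of (3). After padding at the bottom, $\tau(a)\in\mathcal G(T,2,1)$ whenever $T-1\ge k(r+1)m+m$.

**Wide realization.** For $k\ge1$, the successive branchings draw $\varphi_1$, then $(i_1,\varphi_2),\dots,(i_{k-1},\varphi_k)$, and then $i_k$. Each index is displayed when drawn, and the leaves also display (3). Duplicating children at the first and last branchings gives $\tau(a)\in\mathcal G(k+2,q^{r+1},2m)$.

Let $\mathcal K_k$ be the $\mathbb F$-linear span of the arrays

$$\mathbf 1[(i_1,\dots,i_{j-1})=v]\ \varphi(i_j)\,u_{k-j}(i_{j+1},\dots,i_k),\qquad 1\le j\le k,\quad v\in\mathbb F^{j-1},\quad\varphi\in\mathcal P. \tag{4}$$

Set $\Delta=(1-r/q)^k$ and $D=(r+1)^k$.

**Lemma 1** (Geometry of Masked Trees)**.** *In both realizations:*

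*(i) If $a$ and $a'$ differ in a fraction $\alpha$ of their entries, then $\|\tau(a)-\tau(a')\|_p^p\le m\alpha$.*

*(ii) For $c\in\mathcal K_k$, the tree $\tau(a+c)$ is a subtree permutation of $\tau(a)$.*

*(iii) $\mathrm{TC}(\tau(a),\tau(a+u))\ge\Delta$ for every $a$.*

The characters of the additive group of arrays are $a\mapsto(-1)^{\operatorname{Tr}\langle\chi,a\rangle}$. Here $\chi$ is an array, $\langle\chi,a\rangle=\sum_i\chi(i)a(i)$, and $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the trace. The weight $|\chi|$ is the number of nonzero entries of $\chi$.

**Lemma 2** (High Degree)**.** *Let $f$ map arrays to a real vector space and be invariant under translation by $\mathcal K_k$. Then every nonzero Fourier coefficient of $f(\cdot+u)-f$ has weight at least $D$.*

Both lemmas are proved in Appendix A.

### 4.2 The Collapse Theorem

**Theorem 1** (Collapse of Invariant Encoders)**.** *Let $1\le p<\infty$ and $T\ge3$. Let $X$ be any $w$-dimensional real normed space, and put $\kappa=\ln 2w$. If $p\le2$, one may instead take $X$ to be an $L_p$ space of any dimension, with $\kappa=1$. In each case below, let $F$ be any invariant map into $X$ that is 1-Lipschitz for $\|\cdot\|_p$.*

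*(a) On $\mathcal G(T,2,1)$, with $N=2^{T-1}$, there are inequivalent trees $G,H$ such that*

$$\|F(G)-F(H)\|\le14\,\big(\kappa N^{-1/7}\big)^{1/p}\,\mathrm{ND}_p(G,H).$$

*(b) On $\mathcal G(T,2,1)$, for $T$ larger than an absolute constant, there are trees with $\mathrm{TC}(G,H)\ge1/2$ and*

$$\|F(G)-F(H)\|\le4\,\big(\kappa\,2^{-T/(3\log_2T)}\big)^{1/p}.$$

*(c) For any integer $r\ge1$, put $m=\lceil\log_2 2rT\rceil$ and $b=2^{m(r+1)}\le(4rT)^{r+1}$. On $\mathcal G(T,b,2m)$, there are trees with $\mathrm{TC}(G,H)\ge1/2$ and*

$$\|F(G)-F(H)\|\le4\,\big(\kappa m\,(r+1)^{-(T-2)}\big)^{1/p}.$$

See Appendix B for the proof. By (a), distortion $A$ requires $\ln2w\ge N^{1/7}/(14A)^p$, whichever norm is used. Parts (b) and (c) show that the collapse also affects trees at constant distance.

*Remark* 1 (The exponential order is sharp). In a Euclidean space, an unordered pair $\{y,y'\}$ corresponds isometrically to $\big(\frac{y+y'}2,\pm\frac{y-y'}2\big)$ under the order-two matching distance. The map $\pm v\mapsto v\otimes v/\|v\|$ has distortion at most $\sqrt2$ (Cahill et al., 2024). Applying it at every stage embeds binary trees with distortion at most $\sqrt N$. The optimal Euclidean distortion of $(\mathcal G(T,2,1),\mathrm{ND}_2)$ therefore lies between $N^{1/14}/14$ and $N^{1/2}$.

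### 4.3 First-Stage Decisions and Finite-Precision Summaries

**Corollary 1** (Shared Encoders Need Steep Readouts)**.** *Let $F$ be as in Theorem 1(c), with $p=1$. There is a convex $T$-stage program, depending on $F$, with the following properties. Its optimal first-stage decision $x_1^*\in[0,1]$ is unique and 2-Lipschitz in the flat distance. Every readout $\rho$ satisfying $|\rho(F(G))-x_1^*(G)|\le1/4$ on $\mathcal G(T,b,2m)$ has Lipschitz constant at least $(r+1)^{T-2}/(8\kappa m)$.*

The flattened input admits an exact 2-Lipschitz readout for each of these programs, namely $x_1^*$ itself. The exponential factor is therefore caused by invariance of the shared encoder.

Randomness and discontinuous decoding do not make short summaries sufficient either.

**Theorem 2** (Summary Size)**.** *Two parties hold $G,H\in\mathcal G(T,2,1)$, where $T\ge3$ and $N=2^{T-1}$. Let $A\ge1$. Suppose that a protocol with shared randomness returns a number in $[\mathrm{ND}_1(G,H),A\cdot\mathrm{ND}_1(G,H)]$ with probability at least $2/3$ on every input. Then it exchanges at least $N^{1/7}/(140A)-5$ bits in the worst case.*

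Both statements are proved in Appendix C.

## 5 Data-Dependent Encoders

### 5.1 Polynomial Distortion on Most Pairs

We now allow arbitrary finite $T$-stage trees with features in $\mathbb R^d$. Running times count real arithmetic operations, including floors and logarithms. We write $W_1$ for the Wasserstein distance.

At each height we select a small set of landmark subtrees. A subtree is described by assigning its children to the landmarks one level below. This assignment uses true nested distances, so Lipschitz constants do not multiply across levels. A subtree far from every landmark lies in a region that random trees seldom visit, and a random grid records its presence. The following variant of the gentle partitions of Lee & Naor (2005) keeps the assignment errors from growing geometrically.

**Lemma 3** (Nearly Nearest Assignment)**.** *Let $C$ be a nonempty set of at most $M$ points in a metric space, where $M\ge2$, and let $0<\delta\le1$. There is an explicit map $Q$ from points to probability measures on $C$ with two properties. The measure $Q(y)$ is supported within distance $(1+\delta)\operatorname{dist}(y,C)$ of $y$. The map $Q$ is $O(\delta^{-1}\log M)$-Lipschitz into $W_1$.*

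**Theorem 3** (Data-Dependent Embedding)**.** *Let $\mu$ be a finitely supported distribution on $T$-stage trees with at most $N$ scenarios, and let $0<\varepsilon<1$. There are a number $K=O(T^2\log^3(2N/\varepsilon))$ and a random invariant map $F_\omega$ from $T$-stage trees into $\ell_1$ such that:*

*(i) $\mathbb E_\omega\|F_\omega(G)-F_\omega(H)\|_1\le K\,\mathrm{ND}_1(G,H)$ for all $G,H$;*

*(ii) $\Pr_{\omega,\,H\sim\mu}\big[\|F_\omega(G)-F_\omega(H)\|_1<\mathrm{ND}_1(G,H)\big]\le\varepsilon$ for every $G$.*

*The map can be sampled in time polynomial in $N$, $1/\varepsilon$ and the size of $\mu$. Its description size, and its evaluation time on trees with at most $N$ scenarios, are $\operatorname{poly}(N,T,d,1/\varepsilon)$, regardless of the size of $\mu$.*

Lemma 3 is proved in Appendix D and Theorem 3 in Appendix E.

For a deterministic encoder, fix a tree $G_0$ and send $G$ to the function $\omega\mapsto(F_\omega(G)-F_\omega(G_0))/K$. By (i), this is a 1-Lipschitz map into an $L_1$ space. By (ii) and Markov's inequality, for every $G$ it contracts the distance to $H$ by at most $2K$, except on a set of trees $H$ of measure at most $2\varepsilon$.

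### 5.2 Retrieving Solved Instances

**Theorem 4** (Near-Neighbor Search)**.** *Fix $R>0$ and $0<\gamma\le1$, and consider $T$-stage trees with at most $N$ scenarios. Any $n$ such trees can be preprocessed in randomized polynomial time into a structure of size $n^{1+\gamma}\operatorname{poly}(N,T,d,\log n)$, with query time $n^{\gamma}\operatorname{poly}(N,T,d,\log n)$. For each fixed query within $\mathrm{ND}_1$-distance $R$ of a stored tree, the structure returns, with probability at least $2/3$, a stored tree within distance $O(\gamma^{-1}T^2\log^3 2N)\,R$.*

See Appendix F for the proof. The structure does not depend on the program. For the Lipschitz programs of Section 3.1, the distance it returns also certifies the regret of the retrieved first-stage decision.

## 6 Conclusion and Limitations

Subtree permutation invariance has a geometric cost that injectivity does not reveal. On binary trees, it forces distortion exponential in the horizon unless the width is doubly exponential, and in Euclidean space no width suffices. For the order-one distance, an encoder adapted to the data avoids this cost on most pairs.

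Several limitations remain. Corollary 1 concerns shared encoders, since an encoder built for one program can simply output its decision. The exponent $1/7$ and the powers in Theorem 3 are not claimed to be optimal. Theorem 3 covers only order one, and we do not show that gradient training finds its encoder. We report no experiments.

## AI USE DISCLOSURE

This manuscript, including its proofs, was produced by an AI system.

## REFERENCES

D. Aharonov and M. Ben-Or. Fault-tolerant quantum computation with constant error rate. *SIAM J. Comput.*, 2008.

A. Andoni, P. Indyk, and R. Krauthgamer. Earth mover distance over high-dimensional spaces. *SODA*, 2008.

A. Andoni and R. Krauthgamer. The computational hardness of estimating edit distance. *SIAM J. Comput.*, 2010.

A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

Anonymous. MSP-GNN: Learning first-stage decisions in multistage stochastic programming via subtree permutation invariance. Under review, 2026.

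J. Cahill, J. Iverson, and D. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

C.-Y. Chuang and S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.*, 2018.

J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.

R. Jayaram, E. Waingarten, and T. Zhang. Data-dependent LSH for the earth mover's distance. *STOC*, 2024.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. *NeurIPS*, 2022.

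J. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

D. Mimouni, P. Malisani, J. Zhu, and W. de Oliveira. Scenario tree reduction via Wasserstein barycenters. arXiv:2411.14477, 2024.

E. Mossel and Y. Peres. Information flow on trees. *Ann. Appl. Probab.*, 2003.

G. Pflug. Version-independence and nested distributions in multistage stochastic optimization. *SIAM J. Optim.*, 2010.

G. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 2012.

G. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

Y. Sverdlov, Y. Davidson, N. Dym, and T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv preprint, 2024.

# APPENDICES

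## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.*

**Step 1: Flat distance.** Corresponding scenarios of $\tau(a)$ and $\tau(a')$ differ only in the $m$ bits of (3), and only when $a(i)\ne a'(i)$. The index $i=(i_1,\dots,i_k)$ is uniform, which proves (i).

**Step 2: Symmetry.** Adding the array (4) to $a$ has the same effect on (3) as replacing $\varphi_j$ by $\varphi_j+\varphi$ whenever $(i_1,\dots,i_{j-1})=v$. In the wide realization, this replacement permutes siblings. In the binary realization, it flips prescribed bits of $\varphi_j$, which again permutes siblings. The displayed indices do not change. Every element of $\mathcal K_k$ is a sum of arrays (4), so (ii) follows.

**Step 3: Tracking cost.** Fix a tracker in $\tau(a+u)$, and let $\varphi'_j$ be its polynomial in round $j$. In both realizations, $\varphi'_j$ is determined before any bit of $i_j$ is drawn. Using nature's indices, define

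$$s_0=1,\qquad s_j=s_{j-1}\,i_j^r+(\varphi'_j-\varphi_j)(i_j).$$

If $s_{j-1}\ne0$, then $s_j$ is a polynomial of degree exactly $r$ evaluated at a fresh uniform point. Hence $\Pr[s_k\ne0]\ge(1-r/q)^k=\Delta$.

If the tracker ever displays a different index from nature, it pays at least one. Otherwise, expanding the recursion shows that the two final symbols differ by exactly $s_k$. The tracker therefore pays at least one whenever $s_k\ne0$, which proves (iii). □

*Proof of Lemma 2.* The coefficients of $f$ are supported on characters that are trivial on $\mathcal K_k$. Since $\mathcal K_k$ is an $\mathbb F$-subspace, these satisfy $\chi\perp\mathcal K_k$. A coefficient survives in $f(\cdot+u)-f$ only if also $\langle\chi,u_k\rangle\ne0$. We show by induction that these two conditions imply $|\chi|\ge(r+1)^k$.

The case $k=0$ is immediate. For $k\ge1$, put $g(i)=\langle\chi(i,\cdot),u_{k-1}\rangle$. Then $g\ne0$, because $\sum_ig(i)i^r=\langle\chi,u_k\rangle\ne0$. The arrays (4) with $j=1$ show that $g\perp\mathcal P$. A polynomial in $\mathcal P$ can take arbitrary values at $r$ points, so $g$ has at least $r+1$ nonzero entries.

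The arrays (4) with $j\ge2$ show that every slice $\chi(i,\cdot)$ is orthogonal to $\mathcal K_{k-1}$. By induction, each slice with $g(i)\ne0$ has weight at least $(r+1)^{k-1}$. □

## B Proof of Theorem 1

*Proof.* Put $f=F\circ\tau$ and $g=f(\cdot+u)-f$. By Lemma 1(ii), Lemma 2 applies to $f$. We first prove

$$\min_a\|g(a)\|\le4\,(\kappa m/D)^{1/p}, \tag{5}$$

and then choose the parameters.

**Step 1: An arbitrary norm.** Let $\eta=\kappa/D$, where $\kappa=\ln2w$. If $\eta>1$, then (5) follows from Lemma 1(i). Otherwise, obtain $a'$ from $a$ by resampling each entry uniformly and independently with probability $\eta$, and put $U_\eta f(a)=\mathbb Ef(a')$. The operator $U_\eta$ multiplies the coefficient at $\chi$ by $(1-\eta)^{|\chi|}$.

Lemma 1(i) and Jensen's inequality give $\|U_\eta f(a)-f(a)\|\le(m\eta)^{1/p}$. Consequently,

$$\|g(a)\|\le2(m\eta)^{1/p}+\|U_\eta g(a)\|. \tag{6}$$

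By John's theorem, $X$ carries a Euclidean norm with $|v|\le\|v\|\le\sqrt w\,|v|$. Write $[g]=(\mathbb E_a\|g(a)\|^2)^{1/2}$ for uniform $a$. Parseval's identity in the Euclidean norm and Lemma 2 give

$$[U_\eta g]\le\sqrt w\,(1-\eta)^D[g]\le\sqrt w\,e^{-\kappa}[g]\le[g]/2.$$

Together with (6), this yields $[g]\le4(m\eta)^{1/p}$, which implies (5).

**Step 2: An $L_p$ space with $p\le2$.** By Schoenberg's theorem, the metric $\|v-v'\|_p^{p/2}$ embeds isometrically into Hilbert space. Compose $f$ with this embedding to obtain a $\mathcal K_k$-invariant map $\psi$. Let $a^{(i)}$ be $a$ with entry $i$ resampled. Lemma 2 and Parseval's identity give

$$\mathbb E\|g(a)\|^p=\mathbb E|\psi(a+u)-\psi(a)|^2\le\frac4D\sum_\chi|\chi|\,|\hat\psi(\chi)|^2=\frac2D\sum_{i\in\mathbb F^k}\mathbb E|\psi(a)-\psi(a^{(i)})|^2.$$

By Lemma 1(i), each of the $q^k$ summands is at most $mq^{-k}$. Thus $\mathbb E\|g(a)\|^p\le2m/D$, which implies (5) with $\kappa=1$.

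**Step 3: Parameters.** Take $G=\tau(a)$ and $H=\tau(a+u)$, with $a$ attaining the minimum in (5). By Lemma 1(iii), $\mathrm{ND}_p(G,H)^p\ge\mathrm{TC}(G,H)\ge\Delta$.

For (a), use the binary realization with $r=1$, $m=2$ and $k=\lfloor(T-3)/4\rfloor$. Since $\frac14\log_2\frac32>\frac17$,

$$D\Delta=(3/2)^k\ge(3/2)^{(T-6)/4}\ge0.6\,N^{1/7}. \tag{7}$$

Dividing (5) by $\Delta^{1/p}$ proves (a).

For (b), use the binary realization with $r=1$, $m=\lceil\log_22T\rceil$ and $k=\lfloor(T-1-m)/(2m)\rfloor$. Then $\Delta\ge1-k/q\ge1/2$. For large $T$, we also have $m/D=m2^{-k}\le2^{-T/(3\log_2T)}$.

For (c), use the wide realization with $k=T-2$. Then $\Delta\ge1-rk/q\ge1/2$ and $D=(r+1)^{T-2}$. □

## C Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Let $G,H$ be given by Theorem 1(c). We use $H$ as fixed data of the program.

The first-stage decision places mass $x_1\in[0,1]$ on the root of $H$ and pays $(1-x_1)^2/4$. At each later stage, after observing the current node of the input tree, the decision splits the mass at each node of $H$ among its children. At every stage, a unit of mass at a node $n$ costs $\|\xi-\xi^H_n\|_1$, where $\xi$ is the observed feature. The constraints are linear and the costs are convex in the decisions.

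By backward induction, the cost-to-go is linear in the masses, with coefficients given by (2). On an input tree $G'$, the first-stage objective is therefore $x_1\mathrm{TC}(G',H)+(1-x_1)^2/4$. Its unique minimizer is

$$x_1^*(G')=\max\{0,\,1-2\,\mathrm{TC}(G',H)\}.$$

Induction on (2) shows that $\mathrm{TC}(\cdot,H)$ is 1-Lipschitz in the flat distance, so $x_1^*$ is 2-Lipschitz. Moreover, $x_1^*(H)=1$ and $x_1^*(G)=0$. Hence $|\rho(F(G))-\rho(F(H))|\ge1/2$, and Theorem 1(c) gives the bound. □

*Proof of Theorem 2.* We use a noise argument in the style of Andoni & Krauthgamer (2010), with the parameters of Theorem 1(a).

**Step 1: Two input distributions.** Put $\eta=\Delta/(80A)$. Draw $a$ uniformly, and obtain $a'$ by $\eta$-resampling. The *near* input is $(\tau(a),\tau(a'))$, and the *far* input is $(\tau(a),\tau(a'+u))$. Each party receives the lexicographically first subtree permutation of its tree.

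By Lemma 1(i) and Markov's inequality, the near distance is at most $20\eta=\Delta/(4A)$ with probability at least $0.9$. In that event, the far distance is at least $3\Delta/4$, by Lemma 1(iii) and the triangle inequality.

Given an $s$-bit protocol, append one bit that accepts if the estimate is at most $\Delta/2$. The acceptance probability is at least $0.6$ on near inputs and at most $0.4$ on far inputs. Fix the randomness so that the difference remains at least $0.2$.

**Step 2: Rectangles.** Each of the at most $2^{s+1}$ accepting transcripts corresponds to a product set $E\times E'$ of pairs of arrays. Both factors are $\mathcal K_k$-invariant, by Lemma 1(ii). The far and near probabilities of this set differ by

$$\big|\mathbb E\big[\mathbf 1_E\cdot U_\eta\big(\mathbf 1_{E'}(\cdot+u)-\mathbf 1_{E'}\big)\big]\big|\le2e^{-\eta D},$$

by Lemma 2 and the Cauchy–Schwarz inequality. Thus $2^{s+2}e^{-\eta D}\ge0.2$, so $s\ge\eta D-5$. Inequality (7) completes the proof. □

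## D Proof of Lemma 3

*Proof.* Write $t(y)=\operatorname{dist}(y,C)$ and $s=\lceil\ln M\rceil+1$. If $t(y)=0$, let $Q(y)$ be the point mass at $y$. Otherwise, put

$$a_c(y)=\Big(1+\delta-\frac{\operatorname{dist}(y,c)}{t(y)}\Big)_+,\qquad Q(y)(c)=\frac{a_c(y)^s}{\sum_{c'}a_{c'}(y)^s}.$$

The support condition is immediate, and $\max_ca_c(y)=\delta$.

Take $y,y'$ at distance $\ell$, with $t=t(y)\ge t'=t(y')$. If $\ell\ge t/2$, the support condition gives $W_1(Q(y),Q(y'))\le2t+\ell+2t'\le9\ell$.

Suppose that $\ell<t/2$, so that $t'>t/2$. If $a_c$ is nonzero at $y$ or $y'$, then the corresponding distance ratio is at most two, and the two ratios differ by at most $3\ell/t'$. Hence $\|a(y)-a(y')\|_\infty\le6\ell/t$.

The derivative of $a\mapsto(a_c^s/\sum_{c'}a_{c'}^s)_c$, as a map from $\ell_\infty$ to $\ell_1$, has norm at most

$$2s\,\frac{\sum_ca_c^{s-1}}{\sum_ca_c^s}\le\frac{2sM^{1/s}}{\|a\|_s}\le\frac{2es}{\|a\|_\infty},$$

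by Hölder's inequality. On the segment from $a(y)$ to $a(y')$, we have $\|a\|_\infty\ge\delta/2$. The total variation distance between $Q(y)$ and $Q(y')$ is therefore at most $12es\ell/(t\delta)$. The union of their supports has diameter at most $5t$, so $W_1(Q(y),Q(y'))\le60es\ell/\delta$. □

## E Proof of Theorem 3

We use two standard tools.

**Random trees.** For any metric on at most $M$ points, one can sample in polynomial time a tree metric that always dominates it and stretches each distance by $O(\log M)$ in expectation (Fakcharoenphol et al., 2004). The tree may be taken to have at most $2M$ edges. Assign to each edge its length times the probability mass below it. As in Charikar (2002), this gives a random map $\Phi$ from probability measures into $\mathbb R^{2M}$ with

$$W_1(P,P')\le\|\Phi P-\Phi P'\|_1,\qquad\mathbb E\|\Phi P-\Phi P'\|_1\le O(\log M)\,W_1(P,P'). \tag{8}$$

**Random grids.** Shift a grid of side $\ell$ uniformly and independently in each coordinate. Two points $v,v'$ share a cell with probability $\prod_i(1-|v_i-v'_i|/\ell)_+$. Hence

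$$1-\|v-v'\|_1/\ell\ \le\ \Pr[\text{same cell}]\ \le\ e^{-\|v-v'\|_1/\ell}. \tag{9}$$

*Proof.* Write $\mathrm{ND}=\mathrm{ND}_1$, $\eta=\varepsilon/(4N)$ and $M=\lceil1/\eta\rceil$. For a set $E$ of subtrees of height $h$, let $\nu_h(E)$ be $1/N$ times the expected number of nodes of $H\sim\mu$ whose subtree lies in $E$. The total mass of $\nu_h$ lies in $[1/N,1]$.

**Step 1: Coordinates and landmarks.** We define, by induction on $h$, an approximation $\hat z$ and a vector $\Psi_h(z)$ for every subtree $z$ of height $h$. We also define a set $C_h$ of at most $M$ subtrees.

At height zero, let $\hat z=\Psi_0(z)=z$. For $h\ge1$, take $Q$ from Lemma 3 for the set $C_{h-1}$, with $\delta=1/T$. Sample a fresh map $\Phi$ for $C_{h-1}$ as in (8). For $z=(\xi,P)$, put

$$\hat P=\mathbb E_{y\sim P}Q(y),\qquad\hat z=(\xi,\hat P),\qquad\Psi_h(z)=(\xi,\Phi\hat P).$$

Lemma 3, convexity of $W_1$ and (8) give

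$$\mathrm{ND}(\hat z,\hat z')\le\|\Psi_h(z)-\Psi_h(z')\|_1,\qquad\mathbb E\|\Psi_h(z)-\Psi_h(z')\|_1\le O(T\log^2M)\,\mathrm{ND}(z,z'). \tag{10}$$

The second bound holds conditionally on any choice of $C_{h-1}$, and its constant does not depend on $h$.

To choose landmarks, use closed balls for the pseudometric $\|\Psi_h(z)-\Psi_h(z')\|_1$. For $z\in\operatorname{supp}\nu_h$, let $t(z)$ be the least radius at which the ball around $z$ has $\nu_h$-mass at least $\eta$. Scan these balls in order of increasing radius. Keep a ball if it shares no support point with a ball already kept.

Let $Z_h$ be the set of kept centers, so that $1\le|Z_h|\le M$. Define

$$C_h=\{\hat c:c\in Z_h\},\qquad\varrho_h(z)=\min_{c\in Z_h}\|\Psi_h(z)-\Psi_h(c)\|_1.$$

Every support point satisfies $\varrho_h(z)\le2t(z)$. It follows that for every subtree $z$ with $\varrho=\varrho_h(z)>0$,

$$\nu_h\big(\text{ball of radius }\varrho/6\text{ around }z\big)<\eta. \tag{11}$$

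Otherwise this ball would contain a support point $z'$ with $t(z')\le\varrho/3$. That would give $\varrho\le\varrho/6+2\varrho/3$, which is impossible.

**Step 2: The approximation errors add.** Let $e_h(z)=\mathrm{ND}(z,\hat z)$, so that $e_0=0$. By (10), $\operatorname{dist}(z,C_h)\le e_h(z)+\varrho_h(z)$. The support condition in Lemma 3 then gives

$$e_h(\xi,P)\le(1+1/T)\,\mathbb E_{y\sim P}\big[e_{h-1}(y)+\varrho_{h-1}(y)\big].$$

For a node $n$, let $z_n$ be its subtree and $h(n)$ its height. Put $B(G)=\sum_{n\ne\text{root}}\pi_n\varrho_{h(n)}(z_n)$. Since $(1+1/T)^T<3$, the recursion yields $e_{T-1}(G)\le3B(G)$. Writing $\Psi=\Psi_{T-1}$, we conclude that

$$\mathrm{ND}(G,H)\le\|\Psi(G)-\Psi(H)\|_1+3B(G)+3B(H). \tag{12}$$

**Step 3: Recording the errors.** For $j\in\mathbb Z$, let $\beta_j$ vanish outside $(2^{j-1},2^{j+1})$, equal $2^j$ at $2^j$, and be linear on the two intervals in between. For $t,t'\ge0$,

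$$\sum_j\beta_j(t)=t,\qquad\sum_j|\beta_j(t)-\beta_j(t')|\le3|t-t'|.$$

At most two of these functions are nonzero at any point.

Put $\Lambda=12\ln(1/\eta)$. For each height, draw a vector $\theta_h$ uniformly from the unit cube, independently of everything else. Let $\operatorname{cell}_j(z)=\lfloor\Lambda2^{-j}\Psi_h(z)+\theta_h\rfloor$, which indexes a random grid of side $2^j/\Lambda$. With $\mathbf e$ denoting coordinate vectors, define

$$g_h(z)=\sum_j\beta_j(\varrho_h(z))\,\mathbf e_{(h,j,\operatorname{cell}_j(z))},\qquad S(G)=\sum_{n\ne\text{root}}\pi_n\,g_{h(n)}(z_n).$$

All entries are nonnegative, so $\|S(G)\|_1=B(G)$. The encoder is $F_\omega=(\Psi,15S)$. It does not depend on the order of children.

**Step 4: Proof of (i).** Condition on Step 1, and let $\ell=\|\Psi_h(z)-\Psi_h(z')\|_1$. Since $|\varrho_h(z)-\varrho_h(z')|\le\ell$,

$$\|g_h(z)-g_h(z')\|_1\le3\ell+2\sum_j\beta_j(\varrho_h(z))\,\mathbf 1[\operatorname{cell}_j(z)\ne\operatorname{cell}_j(z')].$$

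By (9) and $\beta_j\le2^j$, the expectation over $\theta_h$ is at most $(3+4\Lambda)\ell$. By (10), the full expectation is $O(T\log^3M)\,\mathrm{ND}(z,z')$.

Now compose the optimal couplings in (1). At each height, this couples the subtrees of $G$ and $H$ with expected distance at most $\mathrm{ND}(G,H)$. These couplings do not depend on $\omega$. Summing over heights gives

$$\mathbb E\|S(G)-S(H)\|_1\le O(T^2\log^3M)\,\mathrm{ND}(G,H).$$

Together with (10), this proves (i).

**Step 5: Proof of (ii).** Fix $G$ and condition on Step 1. Consider a nonzero term of $S(G)$, coming from a subtree $z$ of height $h$ and a scale $j$. Call the term *hit* if some subtree of $H$ of height $h$ lies in $\operatorname{cell}_j(z)$.

Since $\varrho_h(z)>2^{j-1}$, a subtree outside the ball in (11) is at distance more than $2^j/12$ from $z$. By (9), it shares the cell with probability at most $e^{-\Lambda/12}=\eta$. The ball itself has mass less than $\eta$. The term is therefore hit with probability at most $2N\eta=\varepsilon/2$, over $H$ and $\theta_h$.

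By Markov's inequality, with probability at least $1-\varepsilon$ the hit terms have total mass at most $B(G)/2$. All other terms lie on coordinates where $S(H)$ vanishes. In that event, writing $\sigma=\|S(G)-S(H)\|_1$, we have

$$B(G)\le2\sigma,\qquad B(H)\le B(G)+\sigma\le3\sigma.$$

Substituting into (12) gives $\mathrm{ND}(G,H)\le\|F_\omega(G)-F_\omega(H)\|_1$.

**Step 6: Complexity.** Each element of $C_h$ is stored as a feature vector and a distribution on $C_{h-1}$. The distance from a subtree to such an element is one transportation problem, once the distances from its children to $C_{h-1}$ are known. Thus $F_\omega$ is evaluated in a single bottom-up pass. It stores only the sets $C_h$, the vectors $\Psi_h(Z_h)$, the sampled trees and the shifts. The vector $S(G)$ has at most two nonzero entries per node. The distribution $\mu$ is used only in the polynomial-time selection of $Z_h$. □

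## F Proof of Theorem 4

*Proof.* We use recursive data-dependent hashing, in the spirit of Andoni & Razenshteyn (2015).

**Step 1: Construction.** Take $K$ from Theorem 3 with $\varepsilon=1/8$. Put $\ell=4KR/\gamma$ and $J=\lceil\log_{3/2}2n\rceil$. Start with one bucket containing all stored trees. To split a bucket, sample $F_\omega$ for the uniform distribution on its members, and partition their images by a random grid of side $\ell$. Continue to depth $J$.

Grid shifts need to be stored only for coordinates on which some member is nonzero. The remaining shifts can be drawn at query time. A query $G$ follows its own cells through buckets $\mathcal B_0,\dots,\mathcal B_J$, which may become empty. In each nonempty bucket, it computes its exact distance to one uniformly random member.

**Step 2: One split.** Call a stored tree *good* if it is within distance $3\ell$ of $G$. Call a nonempty bucket *rich* if at least a quarter of its members are good. Let $H^*$ be a stored tree within distance $R$ of $G$.

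If $H^*\in\mathcal B_j$, then Theorem 3(i) and (9) show that $H^*\in\mathcal B_{j+1}$ with conditional probability at least $1-\gamma/4$. If $\mathcal B_j$ is not rich, then Theorem 3(ii) and (9) give

$$\mathbb E\big[|\mathcal B_{j+1}|\ \big|\ \mathcal B_0,\dots,\mathcal B_j\big]\le\big(\tfrac14+\tfrac18+e^{-3}\big)|\mathcal B_j|\le\tfrac12|\mathcal B_j|.$$

**Step 3: Success probability.** With probability at least $(1-\gamma/4)^J$, the tree $H^*$ stays with the query until a rich bucket or depth $J$ is reached. By Step 2 and Markov's inequality, the probability of reaching a nonempty $\mathcal B_J$ with no earlier rich bucket is at most

$$n2^{-J}\le\tfrac12(3/4)^J\le\tfrac12(1-\gamma/4)^J.$$

The query therefore meets a rich bucket with probability at least $\frac12(1-\gamma/4)^J\ge\frac38(2n)^{-\gamma}$. It then samples a good tree with probability at least $1/4$.

Using $O(n^\gamma)$ independent copies and returning the closest sampled tree raises the success probability to $2/3$. Each copy has at most $n(J+1)$ nonempty buckets, and the children of a bucket can be searched in sorted order. The space and time bounds now follow from Theorem 3. The returned distance is at most $3\ell=12KR/\gamma$. □
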